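# Variance-Reduced Policy Gradient is Nearly Minimax-Optimal in the Horizon and the Domination Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Under weak gradient domination with constant $\chi$, first-order Policy Gradient (PG) methods find an $\epsilon$-optimal policy from $\widetilde O(\epsilon^{-2})$ trajectories. The coefficient of $\epsilon^{-2}$ has remained open. In terms of the effective horizon $H=(1-\gamma)^{-1}$, Cesani, Papini and Restelli (2026) bound it above by $\chi^3H^4$ and below by $H^2$. We improve both bounds and show that the correct order is $\chi^3H^{7/2}$. With a decreasing schedule, their loopless variance-reduced estimator reaches last-iterate accuracy $\epsilon$ from $O((\chi^2H^3+\chi^3H^{7/2})\epsilon^{-2})$ trajectories. This bound has no logarithmic factor and allows unbounded policy scores. For small $\epsilon$, we prove that every algorithm needs this many trajectories, up to a factor polylogarithmic in $\chi\sqrt H$ and independent of $\epsilon$. The lower bound holds for bounded scores and for learners that observe all states and actions.

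**Table 1.** Number of trajectories, in units of $R^2/\epsilon^2$, for a constant score bound $C$ and score smoothness $L_S=C^2$. Here $R$ bounds the rewards, $\kappa=\chi C\sqrt H$, and $\widetilde O$ hides a factor logarithmic in $1/\epsilon$.

| Result | Complexity | Scores |
|---|---|---|
| LVR-PG (Cesani et al., 2026) | $\widetilde O(\chi^2H^3+\chi^3H^4)$ | bounded |
| **Anytime LVR-PG (Theorem 2)** | $O(\chi^2H^3+\chi^3H^{7/2})$ | bounded fourth moment |
| Lower bound (Cesani et al., 2026) | $\Omega(H^2)$, at $\chi=4/3$ | bounded |
| **Lower bound (Theorem 1)** | $\Omega\big((\chi^2H^3+\chi^3H^{7/2})/\log^6(2+\kappa)\big)$ | bounded |

## 1 Introduction

Actor-only PG methods are often applied to tasks with long episodes, such as locomotion and the fine-tuning of language models. For these tasks, the dependence of the sample complexity on the horizon matters as much as its dependence on the accuracy.

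The dependence on the accuracy is well understood. Fatkhullin et al. (2023) obtain the rate $\widetilde O(\epsilon^{-2})$ with Hessian-vector products, and Mondal and Aggarwal (2024) obtain it with natural gradients. Cesani et al. (2026) obtain it with gradients alone. Their LVR-PG framework combines STORM-PG (Yuan et al., 2020) and PAGE-PG (Gargiani et al., 2022) with defensive importance sampling (Owen and Zhou, 2000), which Paczolay et al. (2026) brought to PG. In general stochastic optimization, variance reduction with varying parameters also gives $\epsilon^{-2}$ rates under gradient domination (Fatkhullin et al., 2022; Masiha et al., 2026a).

Lower bounds are less developed. The two-point test of Cesani et al. (2026), adapted from Azar et al. (2013), leaves a gap of $H^2$ and does not grow with $\chi$. Chain constructions give strong bounds in oracle models (Carmon et al., 2020; Arjevani et al., 2023), and oracle bounds are also known under gradient domination (Masiha et al., 2026b). These do not constrain a learner who sees whole trajectories. Likewise, the PG lower bounds of Paczolay et al. (2026) are proved in a model that hides states and actions.

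This leaves open whether the factor $\chi^3H^4$ is a cost of first-order methods, of their analysis, or of the problem itself.

**Original Contributions.**

- In Section 3, we improve the mean-squared smoothness bound of the defensive estimator from $H^5$ to $H^4$, assuming only four moments of the score.
- In the same section, we prove a lower bound of order $\chi^3H^{7/2}\epsilon^{-2}$, up to logarithms of $\kappa$, for arbitrary learners that observe trajectories.
- In Sections 4 and 5, we give an anytime schedule for LVR-PG that attains this rate at its last iterate.

## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean, $a_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. From here on, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

**Interaction Protocol.** Consider a Markov Decision Process (MDP) with rewards in $[-R,R]$ and discount factor $\gamma$. Policies $\pi_\theta$ are indexed by a closed convex set $\Theta\subseteq\mathbb R^d$. The expected discounted return is $J(\theta)$, and $J^*=\sup_\Theta J$. The learner knows the policy class, collects trajectories, and returns some $\hat\theta\in\Theta$. As usual, policy densities are positive and continuously differentiable in $\theta$, and may be differentiated under the integral sign. In particular, scores have mean zero.

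**Policy Gradients.** A trajectory $\tau$ has an independent geometric length $T\ge1$ with mean $H$, so that $\mathbb E T^j\le j!H^j$. Let $p_\theta$ be its density, and let $r_l=r(s_{l-1},a_{l-1})$. The GPOMDP estimator (Baxter and Bartlett, 2001) is

$$g_\theta(\tau)=\sum_{l=1}^{T}r_lZ_l,\qquad Z_l=\sum_{j=0}^{l-1}\nabla\log\pi_\theta(a_j\mid s_j).$$

It satisfies $\mathbb E_{p_\theta}g_\theta=\nabla J(\theta)$. With $\mathcal P_\Theta$ the Euclidean projection, define the gradient mapping and the *slope* by

$$\mathcal G_\eta(\theta)=\frac{\mathcal P_\Theta(\theta+\eta\nabla J(\theta))-\theta}{\eta},\qquad S_J(\theta)=\sup_{\theta'\in\Theta\setminus\{\theta\}}\frac{\langle\nabla J(\theta),\theta'-\theta\rangle_+}{\|\theta'-\theta\|}.$$

For every $\eta>0$ we have $\|\mathcal G_\eta\|\le S_J\le\|\nabla J\|$ (Lemma B.1).

**Off-Policy Gradient Estimation.** Given $\theta$ and $\theta'$, defensive sampling draws $\tau$ from $q=(p_\theta+p_{\theta'})/2$. It returns $\hat g_\theta=(p_\theta/q)g_\theta$ and $\hat g_{\theta'}=(p_{\theta'}/q)g_{\theta'}$, which are unbiased for the two gradients. The weights are at most $2$ and do not involve the transition kernel.

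## 3 Learning Framework

**Assumptions.** We use relaxed forms of the two assumptions of Cesani et al. (2026).

**Assumption 1 (Regularity).** For all states $s$ and all $\theta,\theta'\in\Theta$, with $a\sim\pi_\theta(\cdot\mid s)$,

$$\text{(i) }\ \mathbb E\|\nabla\log\pi_\theta(a\mid s)\|^4\le C^4,\qquad \text{(ii) }\ \mathbb E\|\nabla\log\pi_\theta(a\mid s)-\nabla\log\pi_{\theta'}(a\mid s)\|^2\le L_S^2\|\theta-\theta'\|^2.$$

Cesani et al. require a uniform bound $C$ on the score in place of (i), which excludes Gaussian policies. With bounded features, log-linear softmax policies and fixed-variance linear Gaussian policies both satisfy Assumption 1 with $L_S=C^2$.

**Proposition 1.** *Let $\sigma=2RCH^{3/2}$ and $\bar L=R(40C^2H^2+5L_SH^{3/2})$. Under Assumption 1,*

$$\mathbb E_{p_\theta}\|g_\theta\|^2\le\sigma^2,\qquad \mathbb E_q\|\hat g_\theta-\hat g_{\theta'}\|^2\le\bar L^2\|\theta-\theta'\|^2 .$$

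*Consequently, $\|\nabla J\|\le\sigma$ and $\nabla J$ is $\bar L$-Lipschitz.*

The proof is in Appendix A. The corresponding bound of Paczolay et al. (2026), as used by Cesani et al., has order $R^2(C^4H^5+L_S^2H^4)$. Our $\bar L^2$ saves a factor $H$ in both terms.

**Assumption 2 (Weak Gradient Domination, WGD).** There are $\chi>0$ and $\psi\ge0$ such that $J^*-J(\theta)\le\chi S_J(\theta)+\psi$ on $\Theta$.

Cesani et al. assume the stronger inequality

$$J^*-J(\theta)\le\chi\|\mathcal G_\eta(\theta)\|+\psi\qquad\text{for }\theta\in\Theta,\quad 0<\eta\le\frac1{R(C^2+L_S)H^2}.\tag{1}$$

We prove the upper bound under Assumptions 1 and 2, and the lower bound under the stronger assumptions. Both results therefore hold in both settings.

**Lower Bound for Policy Optimization.** The complexity is governed by the dimensionless quantity

$$\kappa=\chi C\sqrt H .$$

**Theorem 1 (Sample Complexity Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $\gamma\in[1/2,1)$, let $R,C,\chi>0$ and $L_S\ge C^2$, and let $0<\epsilon\le cR\min\{\kappa^2,\kappa^{-6}\}$. There exist a box $\Theta$, a policy class and a finite family of MDPs such that:*

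1. *every score has norm at most $C$ and is $C^2$-Lipschitz in $\theta$;*
2. *every MDP in the family satisfies (1) with $\psi=0$;*
3. *any algorithm with $J^*-\mathbb EJ(\hat\theta)\le\epsilon$ on the whole family uses, on some member, an expected number of trajectories*

$$n\ \ge\ c\,\frac{R^2H^2}{\epsilon^2}\cdot\frac{\kappa^2+\kappa^3}{\log^6(2+\kappa)} .$$

*The algorithm may know the family and may choose its actions by any history-dependent rule.*

The proof is in Appendix D, and its idea is as follows. One trajectory can distinguish parameters at distance about $1/(C\sqrt H)$, while WGD permits an ascent path of length about $\chi$. Such a path has room for about $\kappa$ successive forks, each worth $\epsilon/\kappa$ in return. Resolving one fork takes about $(RH\kappa/\epsilon)^2$ trajectories, and the forks must be resolved in order. Most of the work lies in showing that WGD holds at every parameter, including those on wrong branches.

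**Matching the Lower Bound.** For fixed $\chi$, $C$ and $L_S$, the known upper bound exceeds $R^2H^2\kappa^3/\epsilon^2$ by a factor $\sqrt H\log(1/\epsilon)$. Proposition 1 removes the $\sqrt H$, and the schedule below removes the logarithm.

## 4 The Anytime LVR-PG Framework

We keep the estimator of Cesani et al. (2026) and let its parameters decrease over time, as is common for recursive momentum (Cutkosky and Orabona, 2019; Fatkhullin et al., 2023). Set

$$\rho=32+\frac{\chi\bar L}{\sigma}=32+20\kappa+\frac{5\chi L_S}{2C},\qquad \lambda_k=\frac{\rho}{k+2\rho},\qquad \eta_k=\frac{\chi\sqrt{\lambda_k}}{4\rho\sigma}.$$

Fix any refresh probabilities $p_k\ge0$ and momentum parameters $\alpha_k\ge0$ with $p_k+\alpha_k=\lambda_k$.

**Algorithm 1 (Anytime LVR-PG).** Choose $\theta_0\in\Theta$ and set $d_0=g_{\theta_0}(\tau)$ for one $\tau\sim p_{\theta_0}$. For $k=0,1,\dots$:

1. Set $\theta_{k+1}=\mathcal P_\Theta(\theta_k+\eta_kd_k)$.
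2. With probability $p_k$, let $d_{k+1}$ be the average of $g_{\theta_{k+1}}$ over $\lceil1/\lambda_k\rceil$ fresh on-policy trajectories.
3. Otherwise, draw one $\tau\sim(p_{\theta_k}+p_{\theta_{k+1}})/2$ and set $d_{k+1}=\hat g_{\theta_{k+1}}(\tau)+(1-\alpha_k)\big(d_k-\hat g_{\theta_k}(\tau)\big)$.

The schedule does not depend on $\epsilon$ or $\psi$.

## 5 Convergence and Optimality

**Theorem 2 (Global Convergence).** *Under Assumptions 1 and 2, for every $K\ge0$, Algorithm 1 computes $\theta_K$ from at most $2K+1$ trajectories in expectation, and*

$$J^*-\mathbb EJ(\theta_K)\le\psi+50\,\chi\sigma\sqrt{\frac{\rho}{K+2\rho}} .$$

*Hence, for every $\epsilon>0$, the gap $\psi+\epsilon$ is reached with expected sample complexity*

$$n=O\!\left(\frac{R^2}{\epsilon^2}\left[\frac{\chi^2C^2+\chi^3CL_S}{(1-\gamma)^3}+\frac{\chi^3C^3}{(1-\gamma)^{7/2}}\right]\right).$$

*Proof sketch.* The full proof is in Appendix C.

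**Part I: The Potential.** Following Cesani et al., we add a multiple of the estimation error to the suboptimality. Here the multiple grows with $k$. Up to a noise term, the potential falls in proportion to $W_k$, the sum of the mean squared normalized step and the estimation error.

**Part II: Two Cases.** If $W_k$ is large, the potential falls as fast as the claimed bound. If $W_k$ is small, WGD at the new iterate shows that the potential is already below that bound. ∎

**Corollary 1 (Minimax Rate).** *Let $\gamma\ge1/2$, $\psi=0$ and $C^2\le L_S\le C^2\sqrt H$, and let $\epsilon$ be as in Theorem 1. The minimax expected number of trajectories $n^\star$ satisfies*

$$\Omega\!\left(\frac{\mathcal N}{\log^6(2+\kappa)}\right)\le n^\star\le O(\mathcal N),\qquad \mathcal N=\frac{R^2}{\epsilon^2}\left[\frac{\chi^2C^2}{(1-\gamma)^3}+\frac{\chi^3C^3}{(1-\gamma)^{7/2}}\right].$$

*Proof.* We have $\mathcal N=R^2H^2(\kappa^2+\kappa^3)/\epsilon^2$ and $\chi^3CL_SH^3\le\chi^3C^3H^{7/2}$. Apply Theorems 1 and 2. ∎

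**Remark (Special Cases).** The choices $\alpha_k=0$ and $p_k=0$ give defensive PAGE-PG and defensive STORM-PG, respectively. The latter uses exactly one trajectory per iteration and needs no large initial batch.

### 5.1 On Fisher-Non-Degeneracy

WGD is often derived on $\Theta=\mathbb R^d$ from Fisher non-degeneracy. Naskar et al. (2026, Theorem 3.5) show that WGD on all of $\mathbb R^d$, for a bounded $J$, forces every policy to be $\psi$-optimal. We therefore state no corollary for that case. Theorem 1 shows that this degeneracy does not occur on constrained domains.

## 6 Conclusions

For fixed $\chi$, $C$ and $L_S\ge C^2$, the minimax horizon exponent of policy optimization under WGD is $7/2$. The cubic dependence on $\chi$ is also necessary, and a first-order method attains both. Among dimension-free guarantees under these assumptions, Hessian information, Fisher information or a learned model can save at most polylogarithmic factors in $\kappa$ in the regime of Corollary 1.

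We have not determined the logarithmic factor, the rate for $L_S$ outside $[C^2,C^2\sqrt H]$, or the rate for $\epsilon$ above the range of Theorem 1. The hard instances have parameter dimension growing with $\kappa$, so better rates may hold in fixed dimension.

---

## A Mean-Squared Smoothness

As in Paczolay et al. (2026), we separate the change in the weights from the change in the scores. We then use martingale cancellation in both parts, in place of worst-case bounds on the score sums.

*Proof of Proposition 1.*

**Moments.** Conditionally on $T$, the sequence $Z_l$ is a martingale under $p_\theta$, so $\mathbb E\|Z_l\|^2\le lC^2$. For any vectors $Z$ and $u$,

$$\|Z+u\|^4\le\|Z\|^4+4\|Z\|^2\langle Z,u\rangle+8\|Z\|^2\|u\|^2+3\|u\|^4 .$$

Thus $\mathbb E\|Z_{l+1}\|^4\le\mathbb E\|Z_l\|^4+(8l+3)C^4$, which gives $\mathbb E\|Z_l\|^4\le4l^2C^4$. The Cauchy–Schwarz and Minkowski inequalities now yield

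$$\mathbb E\|g_\theta\|^2\le R^2C^2\,\mathbb E\frac{T^2(T+1)}2\le\sigma^2,\qquad \mathbb E\|g_\theta\|^4\le4R^4C^4\,\mathbb ET^6\le2880R^4C^4H^6 .\tag{2}$$

Write $\Delta=\|\theta-\theta'\|$, and use primes for quantities evaluated at $\theta'$. Since the weights are at most $2$, we have $\mathbb E_q\|\hat g\|^2\le2\sigma^2$. If $L_S\Delta>2C$, then

$$\mathbb E_q\|\hat g-\hat g'\|^2\le8\sigma^2\le8R^2L_S^2H^3\Delta^2,$$

as required. Assume from now on that $L_S\Delta\le2C$.

**Splitting.** On $\{p\ge p'\}$, write $pg-p'g'=(p-p')g+p'(g-g')$. On this set, $q\ge\max\{p/2,p'\}$ and $p-p'\le4p^{3/4}(p^{1/4}-p'^{1/4})$. Hence

$$\frac{\|pg-p'g'\|^2}{q}\le64\sqrt p\,\|g\|^2(p^{1/4}-p'^{1/4})^2+2(p\wedge p')\|g-g'\|^2 .\tag{3}$$

The symmetric bound holds on $\{p<p'\}$.

**Change in the weights.** We have $\nabla p_\theta^{1/4}=\frac14p_\theta^{1/4}Z_T$ and $\mathbb E\|Z_T\|^4\le8C^4H^2$. Integrating along the segment from $\theta'$ to $\theta$ and using Jensen's inequality gives

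$$\int(p^{1/4}-p'^{1/4})^4\le\frac{C^4H^2\Delta^4}{32}.$$

By Cauchy–Schwarz and (2), the first terms of (3) and of its symmetric version together contribute at most $128\sqrt{90}\,R^2C^4H^4\Delta^2\le1216R^2C^4H^4\Delta^2$.

**Change in the scores.** Fix a state, and let $u,u'$ be the two scores. The same segment argument gives $\|\sqrt\pi-\sqrt{\pi'}\|_{L^2}\le C\Delta/2$. Since $\int\pi u=\int\pi'u'=0$,

$$\Big\|\int\pi(u-u')\Big\|=\Big\|\int(\pi'-\pi)u'\Big\|\le\frac{C\Delta}{2}\big(\|u'\|_{L^2(\pi)}+\|u'\|_{L^2(\pi')}\big)\le\frac{C\Delta}2(2C+L_S\Delta)\le2C^2\Delta .$$

Under $p$, therefore, $Z_l-Z_l'$ is a martingale of $L^2$ norm at most $\sqrt l\,L_S\Delta$ plus a drift of norm at most $2lC^2\Delta$. By Minkowski's inequality,

$$\mathbb E_p\|g-g'\|^2\le R^2\Delta^2\,\mathbb E\big(T^{3/2}L_S+2T^2C^2\big)^2\le R^2\Delta^2(12L_S^2H^3+192C^4H^4).$$

In total, $\mathbb E_q\|\hat g-\hat g'\|^2\le R^2(1600C^4H^4+24L_S^2H^3)\Delta^2\le\bar L^2\Delta^2$. The claims about $\nabla J$ follow from Jensen's inequality. ∎

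## B Intermediate Results

**Lemma B.1 (Projected Step).** *Let $\theta\in\Theta$, $\theta^+=\mathcal P_\Theta(\theta+\eta d)$ and $G=(\theta^+-\theta)/\eta$. Under Assumption 1,*

$$\langle d,G\rangle\ge\|G\|^2,\qquad S_J(\theta^+)\le(1+\eta\bar L)\|G\|+\|d-\nabla J(\theta)\| .$$

*In particular, $\|\mathcal G_\eta(\theta)\|\le S_J(\theta)$.*

*Proof.* The projection satisfies $\langle d-G,\theta'-\theta^+\rangle\le0$ for all $\theta'\in\Theta$. Taking $\theta'=\theta$ gives the first claim. The same inequality gives $S_J(\theta^+)\le\|\nabla J(\theta^+)-d+G\|$, and the second claim follows by smoothness. For the last claim, take $d=\nabla J(\theta)$ in the first. ∎

For Algorithm 1, write

$$e_k=d_k-\nabla J(\theta_k),\qquad G_k=\frac{\theta_{k+1}-\theta_k}{\eta_k},\qquad \Delta_k=\mathbb E\|e_k\|^2,\qquad\Gamma_k=\mathbb E\|G_k\|^2 .$$

Note that $\lambda_k\le1/2$ and $\eta_k\bar L\le\sqrt{\lambda_k}/4$. The next lemma is the error recursion of Cesani et al. for our schedule.

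**Lemma B.2 (Estimation Error).** *We have $\Delta_0\le\sigma^2$ and $\Delta_{k+1}\le(1-\lambda_k)\Delta_k+\frac18\lambda_k\Gamma_k+4\lambda_k^2\sigma^2$.*

*Proof.* The bound on $\Delta_0$ follows from Proposition 1. A refresh has mean squared error at most $\lambda_k\sigma^2$. Without a refresh, $e_{k+1}$ equals $(1-\alpha_k)e_k$ plus the conditionally centered version of

$$(1-\alpha_k)(\hat g_{\theta_{k+1}}-\hat g_{\theta_k})+\alpha_k\hat g_{\theta_{k+1}}.$$

Proposition 1 therefore gives

$$\Delta_{k+1}\le(1-p_k)(1-\alpha_k)^2\Delta_k+2\bar L^2\eta_k^2\Gamma_k+(p_k\lambda_k+4\alpha_k^2)\sigma^2 .$$

Since $p_k+\alpha_k=\lambda_k\le1/2$, we have $(1-p_k)(1-\alpha_k)^2\le1-\lambda_k$ and $p_k\lambda_k+4\alpha_k^2\le4\lambda_k^2$. ∎

## C Convergence

*Proof of Theorem 2.* Let $E_k=J^*-\psi-\mathbb EJ(\theta_k)$. Smoothness, Lemma B.1 and Young's inequality give

$$J(\theta_{k+1})-J(\theta_k)\ge\eta_k\|G_k\|^2-\eta_k\langle e_k,G_k\rangle-\tfrac12\bar L\eta_k^2\|G_k\|^2\ge\tfrac38\eta_k\|G_k\|^2-\tfrac12\eta_k\|e_k\|^2 .$$

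Set $\beta_k=\eta_k/\lambda_k$, $\Phi_k=E_k+\beta_k\Delta_k$ and $W_k=\Gamma_k+\Delta_k$. The schedule satisfies

$$\frac{\beta_{k+1}}{\beta_k}=\sqrt{\frac{\lambda_k}{\lambda_{k+1}}}\le1+\frac{\lambda_k}{2\rho}\le1+\frac{\lambda_k}4\le\frac98 .\tag{4}$$

In particular, $\beta_{k+1}(1-\lambda_k)\le\beta_k-\frac34\eta_k$. Combining these bounds with Lemma B.2 gives

$$\Phi_{k+1}\le\Phi_k-\tfrac15\eta_kW_k+\tfrac92\eta_k\lambda_k\sigma^2 .\tag{5}$$

We show by induction that $\Phi_k\le50\chi\sigma\sqrt{\lambda_k}$. For $k=0$, WGD gives $E_0\le\chi\sigma$. Also $\beta_0\Delta_0\le\chi\sigma$ and $\lambda_0=1/2$, so the claim holds.

**Case $W_k\ge529\lambda_k\sigma^2$.** By (5) and (4),

$$\Phi_k-\Phi_{k+1}\ge100\eta_k\lambda_k\sigma^2=\frac{25\chi\sigma\lambda_k^{3/2}}{\rho}\ge50\chi\sigma\big(\sqrt{\lambda_k}-\sqrt{\lambda_{k+1}}\big).$$

**Case $W_k<529\lambda_k\sigma^2$.** WGD at $\theta_{k+1}$ and Lemma B.1 give

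$$E_{k+1}\le\chi\big(\tfrac54\sqrt{\Gamma_k}+\sqrt{\Delta_k}\big)\le\tfrac53\chi\sqrt{W_k}\le39\chi\sigma\sqrt{\lambda_k}.$$

Lemma B.2 gives $\Delta_{k+1}\le531\lambda_k\sigma^2$. Since $\rho\ge32$, it follows that $\beta_{k+1}\Delta_{k+1}\le5\chi\sigma\sqrt{\lambda_k}$. By (4), $\Phi_{k+1}\le44\chi\sigma\sqrt{\lambda_k}\le50\chi\sigma\sqrt{\lambda_{k+1}}$.

This completes the induction, and the rate follows from $E_K\le\Phi_K$.

**Sample Complexity.** An iteration uses $p_k\lceil1/\lambda_k\rceil+1-p_k\le2$ trajectories in expectation. If $\epsilon\ge\chi\sigma$, then $\theta_0$ is already accurate enough and no trajectory is needed. Otherwise, take $K=\lceil2500\chi^2\sigma^2\rho/\epsilon^2\rceil$ and substitute the values of $\sigma$ and $\rho$. ∎

## D Lower Bound

Hiding a long ascent path is a classical way to obstruct local search (Aldous, 1983; Vavasis, 1993). Reductions from optimization to string guessing and to noisy search appear in Braun et al. (2017) and Foster et al. (2019). Here the path must be realized by an MDP with regular policies, and WGD must hold globally. The proof uses three lemmas from Appendix E.

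*Proof of Theorem 1.* It suffices to treat $L_S=C^2$, since a larger $L_S$ only shrinks the range of $\eta$ in (1). Parts I–IV assume $\kappa\ge\kappa_0$ and use

$$m=\lfloor c_0\kappa/\log^2\kappa\rfloor\le\kappa .$$

Part V treats $\kappa<\kappa_0$. The absolute constants are fixed in this order: $\iota$ (Lemma E.1), $\nu$ (Lemma E.2), a small $c_0$, a large $\kappa_0$, and a small $c$. In particular, $m$ may be assumed larger than any given absolute constant.

**Part I: Construction of the Landscape.** Let

$$\phi(s)=\int_{-\infty}^s(1-|u|)_+\,du,\qquad h(s)=\int_{-\infty}^s(u_+\wedge1)\,du,\qquad w=\sqrt{1+h}.$$

The function $\phi$ rises from $0$ to $1$ on $[-1,1]$, and $\phi(s)+\phi(-s)=1$. We have $h(s)=0$ for $s\le0$ and $h(s)=s-\frac12$ for $s\ge1$. Also $0\le w'\le\frac12$.

Set $\bar t=m+3$ and $X_i=\sqrt{h(\bar t-i)-9/16}$ for $1\le i\le m$, so that $1<X_i^2\le m+1$. Let

$$\mathcal Z=[0,\bar t\,]\times\prod_{i=1}^m[-X_i,X_i].$$

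For $z=(t,y)\in\mathbb R^{m+1}$, write $h_i=h(t-i)$ and $u_i=y_i^2-h_i$, and define

$$Q_k=\prod_{i=1}^{k\wedge m}\phi(y_i),\qquad f(z)=\sum_{k=0}^{\bar t}\phi(t-k)Q_k,\qquad P(z)=\frac{m^4}2\sum_{i=1}^m\Big(|u_i|-\frac9{16}\Big)_+^2 .$$

The coordinate $t$ acts as a clock. The function $f$ roughly counts the leading positive coordinates of $y$, up to index $t$. The penalty $P$ pushes $y_i$ away from zero once the clock has passed $i$. Old coordinates are then large, so their signs can be read at little cost in score norm.

**Part II: Construction of the Hard Instance.** The MDPs are indexed by $v\in\{\pm1\}^m$. Set

$$M=\lceil H\rceil,\quad b=\frac{C}{\sqrt{2+\log m}},\quad D=\frac{\nu b\sqrt M}{12\log m},\quad V=\gamma^{2M+1}RH,\quad\delta=\frac{100\epsilon}{Vm}.$$

For $\gamma\ge1/2$ we have $\gamma^H\ge1/4$, so $V\ge RH/128$. The bound on $\epsilon$ then gives

$$\delta=O\big(c/(Hm^7)\big).\tag{6}$$

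Let $\Theta=\mathcal Z/D$. Write $\theta=(\theta_0,\dots,\theta_m)$ and $(t,x)=D\theta$. Actions lie in $\mathbb R^m$. Below, *noise* means a vector of independent standard logistic variables, each with density $\varrho(a)=e^{-a}/(1+e^{-a})^2$. The state stores the step number, the running action sums, and the quantities computed from them. An episode has three phases.

1. *Reading the clock ($M$ steps).* The policy plays $(b\theta_0,0,\dots,0)$ plus noise. The environment computes $\hat t=\frac{D}{bM}\sum a_1$, where the sum runs over the phase.

2. *Reading the signs ($M$ steps).* Let $b_i=b/w(\hat t-i)$ if $i<\hat t+1$, and $b_i=0$ otherwise. The policy plays $(b_i\theta_i)_{i=1}^m$ plus noise. The environment computes $\hat x_i=\frac D{b_iM}\sum a_i$, with $\hat x_i=0$ if $b_i=0$. It then draws independent signs $A_i$ with $\Pr(A_i=1)=\phi(\hat x_i)$.

3. *Payment (one step).* The policy has density $(1-\omega(\theta)\operatorname{sgn}a_1)\prod_i\varrho(a_i)$, where $\omega(\theta)=8\delta\big(\frac34t+P(t,x)\big)$. Let $\ell(A,v)$ be the length of the longest common prefix of $A$ and $v$. The environment moves to a good absorbing state with probability

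$$\frac12+\frac{\operatorname{sgn}a_1}8+\delta\sum_{k=0}^{\bar t}\phi(\hat t-k)\,\mathbf 1\{\ell(A,v)\ge k\wedge m\},\tag{7}$$

and to a bad absorbing state otherwise.

The reward is $R$ in the good state and $0$ elsewhere. In the absorbing states the policy plays noise. By (6), the probability (7) lies in $[1/4,3/4]$. It is the only part of the model that depends on $v$.

**Part III: Verification of the Assumptions.**

*Regularity.* The $j$-th largest index $i<t+1$ satisfies $t-i>j-2$. Hence, for every real $t$,

$$\sum_{1\le i\le m,\ i<t+1}\frac1{1+h(t-i)}\le2+\sum_{j=1}^{m-1}\frac1{j+1/2}\le2+\log m .\tag{8}$$

It follows that $\sum_ib_i^2\le C^2$. The function $(\log\varrho)'(a)=-\tanh(a/2)$ is bounded by $1$ and is $\frac12$-Lipschitz. So the scores in phases 1 and 2 are bounded by $C$ and are $C^2$-Lipschitz.

On $\mathcal Z$ we have $|u_i|\le m+2$ and $\|\nabla u_i\|=O(\sqrt m)$, and $\nabla u_i$ is $2$-Lipschitz. Thus $\frac34t+P$, its gradient, and the Lipschitz constant of its gradient are all $O(m^7)$. Since $D\le C\sqrt H$, (6) shows for small $c$ that $|\omega|\le\frac12$, that $\|\nabla\omega\|\le C/4$, and that $\nabla\omega$ is $C^2/4$-Lipschitz. The phase 3 scores $\mp\nabla\omega/(1\mp\omega)$ are therefore bounded by $C$ and are $C^2$-Lipschitz.

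*The return.* Under $\pi_\theta$ we have $\hat t=t+\zeta_0$, and $\hat x_i=x_i+w(\hat t-i)\zeta_i$ for $i<\hat t+1$. Here $\zeta_0,\dots,\zeta_m$ are independent and symmetric. Each is distributed as $\nu\Lambda/(12\log m)$, where $\Lambda$ is a sum of $M$ independent logistic variables divided by $\sqrt M$.

The logistic law has variance $\pi^2/3$, so $\mathbb E\zeta_i^2\le1$. Its moment generating function is $\pi s/\sin(\pi s)\le e^{3s^2}$ for $|s|\le\frac12$. Hence $\mathbb Ee^{\pm\Lambda/2}\le e^{3/4}$, and $\Pr(|\zeta_i|>\nu)\le5m^{-6}$.

Put $y_i=v_ix_i$. Given $\hat x$, the event $\{\ell(A,v)\ge k\wedge m\}$ has probability $\prod_{i\le k\wedge m}\phi(v_i\hat x_i)$. Also, $f(\hat t,\cdot)$ does not depend on the coordinates $i\ge\hat t+1$, and $\mathbb E\operatorname{sgn}a_1=-\omega(\theta)$ in phase 3. Using the symmetry of the $\zeta_i$, we obtain

$$J_v(\theta)=V\Big(\frac12+\delta F(t,y)\Big),\qquad F=\tilde f-\frac34t-P,\tag{9}$$

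where

$$\tilde f(t,y)=\mathbb E\,f\Big(t+\zeta_0,\ \big(y_i+w(t+\zeta_0-i)\zeta_i\big)_{i=1}^m\Big).\tag{10}$$

*Gradient domination.* By Lemma E.2, Lemma E.1 applies to $F$. The map $\theta\mapsto(t,y)$ is $D$ times an isometry and sends $\Theta$ onto $\mathcal Z$. Lemma E.1(i) therefore gives $J_v^*-J_v\le\chi_0S_{J_v}$, with

$$\chi_0=O\Big(\frac{m\sqrt{\log m}}D\Big)=O\Big(\frac{m\log^2m}{C\sqrt H}\Big).$$

Let $\eta\le1/(2RC^2H^2)$ and $\theta^+=\theta+\eta\mathcal G_\eta(\theta)$. Then $1+\eta\bar L\le24$ and $\eta\sigma\le1/(C\sqrt H)$. By Lemma B.1,

$$J_v^*-J_v(\theta)\le\chi_0S_{J_v}(\theta^+)+\sigma\|\theta^+-\theta\|\le\Big(24\chi_0+\frac1{C\sqrt H}\Big)\|\mathcal G_\eta(\theta)\| .$$

The last coefficient is $O(c_0)\chi$, which is at most $\chi$ for small $c_0$. This proves (1) with $\psi=0$.

**Part IV: Value Gap and Sample Complexity Lower Bound.** Let $\hat v_i$ be the sign of $\hat\theta_i$, with ties broken arbitrarily. If $\ell(\hat v,v)<\lfloor m/2\rfloor$, then Lemma E.1(ii) and (9) give

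$$J_v^*-J_v(\hat\theta)\ge V\delta m/10=10\epsilon .$$

By Markov's inequality, this event has probability at most $1/10$ for an $\epsilon$-optimal algorithm.

Whatever actions the algorithm takes, an episode can be simulated without knowing $v$, except for at most one Bernoulli draw with mean (7). As a function of $\ell(A,v)$, this mean is $4\delta$-Lipschitz. Lemma E.3 now shows that, for uniform $v$, the expected number of episodes is

$$\Omega\Big(\frac m{\delta^2}\Big)=\Omega\Big(\frac{m^3R^2H^2}{\epsilon^2}\Big)=\Omega\Big(\frac{R^2H^2\kappa^3}{\epsilon^2\log^6\kappa}\Big).$$

Some $v$ attains at least this average.

**Part V: Small Values of $\kappa$.** For $\kappa<\kappa_0$, two MDPs $v=\pm1$ suffice. Keep $M$, and set

$$r=\min\Big\{\frac\chi4,\frac1{C\sqrt M}\Big\},\quad\Theta=[-r,r],\quad B=C\sqrt M\,r,\quad V=\gamma^MRH,\quad\delta=\frac{80\epsilon}{VB}.$$

Then $(\kappa\wedge1)/4\le B\le1$, and the bound on $\epsilon$ gives $\delta\le(\kappa\wedge1)/4$.

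For $M$ steps, the policy plays $C\theta$ plus scalar logistic noise, which meets the score conditions. Let $Y$ be the sum of these actions divided by $\sqrt M$. The good state is entered with probability $\frac12+v\delta\sin(Y/2)$. Thus

$$J_v(\theta)=V\Big(\frac12+v\delta\,\mathbb E[\cos(\Lambda/2)]\sin\big(C\sqrt M\theta/2\big)\Big),\qquad\mathbb E\cos(\Lambda/2)\ge1-\frac{\pi^2}{24}\ge\frac12 .$$

This function is monotone on $\Theta$, with maximizer $vr$. Hence $|\mathcal G_\eta(\theta)|=\min\{|J_v'(\theta)|,|vr-\theta|/\eta\}$, and the gap at $\theta$ is at most $|vr-\theta|\max|J_v'|$. We have $\max|J_v'|\le2|J_v'(\theta)|$ and $|vr-\theta|\le\chi/2$. For $\eta$ as in (1), we also have $\eta\max|J_v'|\le\delta/(C\sqrt H)\le\chi$. Together these prove (1).

An output with $v\hat\theta\le0$ loses at least $V\delta B/8=10\epsilon$. An $\epsilon$-optimal algorithm therefore identifies $v$ with error probability at most $1/10$. By Pinsker's inequality, the two transcript laws have Kullback–Leibler (KL) divergence at least $1$. Each episode contributes at most $\frac{16}3(2\delta)^2$. By the chain rule,

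$$n=\Omega(\delta^{-2})=\Omega\big(R^2H^2(\kappa\wedge1)^2/\epsilon^2\big),$$

which gives the claim for $\kappa<\kappa_0$. ∎

## E Technical Lemmas

We use the notation of Part I of Appendix D, and define the band

$$\mathcal B=\{z\in\mathcal Z:\ |u_i|\le0.6\text{ for all }i\}.$$

On $\mathcal Z\setminus\mathcal B$ we have $P=\Omega(m^4)$. On $\mathcal B$,

$$t-i\ge3\ \Longrightarrow\ y_i^2\ge h_i-0.6\ge1.9 .\tag{11}$$

**Lemma E.1 (Gradient Domination of the Landscape).** *There is an absolute constant $\iota\in(0,1)$ such that the following holds for all large $m$. Let $\tilde f$ be continuously differentiable, and suppose that*

- *(a) on $\mathcal Z$: $0\le\tilde f\le m+4$, $\|\nabla\tilde f\|\le m^2$, and $\partial_i\tilde f\ge0$ for $1\le i\le m$;*
- *(b) on $\mathcal B$: $|\tilde f-f|+\|\nabla\tilde f-\nabla f\|_1\le\iota$.*

*Let $F=\tilde f-\frac34t-P$ and $F^*=\max_{\mathcal Z}F$. Then, for every $z\in\mathcal Z$:*

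- *(i) $F^*-F(z)\le O(m\sqrt{\log m})\,S_F(z)$, where $S_F$ is the slope relative to $\mathcal Z$;*
- *(ii) if $y_j\le0$ for some $j\le m/2$, then $F^*-F(z)\ge m/10$.*

*Proof.* Fix $z$. Let $\xi$ be $\nabla F(z)$ with every component that points out of the box replaced by zero, so that $S:=S_F(z)=\|\xi\|$. With $\mu_i=m^4\operatorname{sgn}(u_i)(|u_i|-9/16)_+$, we have

$$\partial_iF=\partial_i\tilde f-2y_i\mu_i,\qquad\partial_tF=\partial_t\tilde f-\frac34+\sum_i\mu_ih'(t-i).\tag{12}$$

Let $I_+=\{i:\mu_i>0\}$ and $I_-=\{i:\mu_i<0\}$.

If $i\in I_+$, then $y_i^2>\frac9{16}+h_i\ge\frac9{16}(1+h_i)$. Moving $y_i$ toward zero is feasible, so

$$2|y_i|\mu_i\le\mathbf 1\{y_i>0\}\,\partial_i\tilde f+|\xi_i| .\tag{13}$$

If $i\in I_-$, then $y_i^2<h_i-\frac9{16}$. Hence $|y_i|<X_i$, $t-i>1$ and $h'(t-i)=1$.

**Step 1: The slope controls the penalty.** By (13) and (a),

$$U:=\Big(\sum_{I_+}y_i^2\mu_i^2\Big)^{1/2}\le S+m^2 .$$

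Since $h'(t-i)=0$ for $i\ge t$, Cauchy–Schwarz and (8) give $\sum_{I_+}\mu_ih'(t-i)=O(U\sqrt{\log m})$. If $I_-$ is nonempty, then $t>0$, so $\partial_tF\ge-S$. By (12),

$$\sum_{I_-}|\mu_i|=O\big((S+m^2)\sqrt{\log m}\big).$$

If $S\ge m^2$, it follows that

$$2P\le\sum_{I_+}\mu_iy_i^2+\sum_{I_-}|\mu_i|h_i\le U\|y\|+(m+2)\sum_{I_-}|\mu_i|=O(m\sqrt{\log m})\,S .$$

If $S<m^2$, then $\|\mu\|=O(m^2\sqrt{\log m})$. In that case $P=\|\mu\|^2/(2m^4)=O(\log m)$, and so $z\in\mathcal B$.

Since $F^*-F(z)\le2m+P$, claim (i) holds whenever $S\ge\iota/\sqrt{\log m}$. In Steps 2–4 we assume $S<\iota/\sqrt{\log m}$, so that $z\in\mathcal B$. Put $k=\lfloor t\rfloor\wedge(\bar t-1)$ and $s=t-k\in[0,1]$. Then

$$\partial_tf=(1-s)Q_k+sQ_{k+1}.$$

**Step 2: $y_j>0$ for every $j\le k\wedge m$.** Suppose that $y_j\le0$ for some such $j$. Then $t>0$ and $\partial_tf\le\frac12$. By (13), (8) and (b),

$$\sum_{I_+}\mu_ih'(t-i)\le\sum_{i\in I_+,\ i\le k,\ y_i>0}\frac{\partial_if}{2y_i}+O(\iota).$$

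An index $i\le k-1$ in the last sum has $y_i^2>\frac9{16}+\frac12>1$, so $\partial_if=0$. If $i=k$ occurs, then $y_k>\frac34$ and $j<k$. In that case

$$\partial_kf\le\phi'(y_k)\,\phi(y_j)\,\big(\phi(s)+\phi(s-1)\big)\le\frac14\cdot\frac12\cdot\frac32,$$

so this term contributes at most $\frac18$. By (12), $\partial_tF\le\frac12-\frac34+\frac18+O(\iota)$. For small $\iota$, this contradicts $\partial_tF\ge-S$.

**Step 3: $t=\bar t$.** By Step 2 and (11), at most three factors of $Q_k$ differ from $1$, and each is at least $\frac12$. So $Q_k\ge\frac18$. We use twice the inequality

$$\partial_if\ge\phi'(y_i)\,\phi(t-i)\,Q_{i-1}.$$

First, suppose that $y_i\le\frac34$ for some $i\le k\wedge m$. Then $\mu_i\le0$ and $y_i$ can be increased, so $S\ge\partial_iF\ge\frac1{64}-\iota$. This is a contradiction. All these $y_i$ therefore exceed $\frac34$. Since $\phi(\frac34)=\frac{31}{32}$, we get $Q_k\ge\frac{29}{32}$.

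Second, suppose that $k<m$, $s>\frac1{10}$ and $y_{k+1}\le\frac34$. Since $h_{k+1}=0$, we have $y_{k+1}\mu_{k+1}\le0$ and $|y_{k+1}|<\frac45$. Hence

$$S\ge\partial_{k+1}F\ge\frac15\cdot\frac{s^2}2\cdot\frac18-\iota\ge\frac1{8000}-\iota,$$

which is again a contradiction. So $s\,\phi(-y_{k+1})\le\frac1{10}$ if $k<m$, while $Q_{k+1}=Q_k$ if $k\ge m$. In both cases,

$$\partial_tf\ge\tfrac9{10}Q_k>\tfrac45 .$$

Now let $i\in I_-$. Then $i\le k$, so $y_i>\frac34$ and $y_i^2\ge\max\{\frac9{16},h_i-0.6\}\ge\frac14(1+h_i)$. Since $y_i<X_i$, (12) and (a) give $2y_i|\mu_i|\le|\xi_i|$. By (8), $\sum_{I_-}|\mu_i|=O(S\sqrt{\log m})=O(\iota)$. Therefore

$$\partial_tF\ge\tfrac45-\tfrac34-O(\iota)>S .$$

This is possible only if $t=\bar t$. Then $k\ge m$, so $y_i>\frac34$ for all $i$.

**Step 4: The neighborhood of the optimum.** At $t=\bar t$ we have $\mu_i=-m^4(X_i^2-y_i^2)$. By (12) and (a),

$$|\xi_i|\ge|\mu_i|\ge m^4(X_i-y_i)\qquad\text{for all }i .$$

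A maximizer of $F$ has slope zero, so Steps 1–4 apply to it and show that it equals $z^*=(\bar t,X)$. Since $P(z^*)=0$,

$$F^*-F(z)\le m^2\|X-y\|+\frac{\|\mu\|^2}{2m^4}\le S .$$

This completes the proof of (i).

**Step 5: The value gap.** We have $z^*\in\mathcal B$ and $f(z^*)=\bar t+\frac12$, so $F^*\ge m/4$. Let $z\in\mathcal Z$ have $y_j\le0$ with $j\le m/2$. There are three cases.

- If $z\notin\mathcal B$, then $F(z)\le0$.
- If $z\in\mathcal B$ and $t<j+3$, then $f\le t+2$, so $F(z)\le m/8+4$.
- If $z\in\mathcal B$ and $t\ge j+3$, then $\phi(y_j)=0$ by (11). Thus $f\le j$ and $F(z)\le m/8+1$.

Claim (ii) follows for large $m$. ∎

**Lemma E.2 (Smoothing).** *There is an absolute constant $\nu\in(0,\frac1{10}]$ such that the following holds for all large $m$. If $\mathbb E\zeta_i^2\le1$ and $\Pr(|\zeta_i|>\nu)\le5m^{-6}$ for $0\le i\le m$, then the function (10) satisfies conditions (a) and (b) of Lemma E.1.*

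*Proof.* Let $\hat z=(\hat t,\hat y)$ be the random argument of $f$ in (10). Everywhere, $0\le f\le m+4$, $0\le\partial_tf\le1$ and $0\le\partial_if\le m+3$. By dominated convergence, $\tilde f$ is continuously differentiable, with

$$\partial_i\tilde f=\mathbb E\,\partial_if(\hat z),\qquad\partial_t\tilde f=\mathbb E\Big[\partial_tf(\hat z)+\sum_iw'(\hat t-i)\zeta_i\,\partial_if(\hat z)\Big].\tag{14}$$

Thus $0\le\partial_i\tilde f\le m+3$ and $|\partial_t\tilde f|\le1+m(m+3)/2$, which gives (a).

Fix $z\in\mathcal B$. The event $\{\max_i|\zeta_i|>\nu\}$ has probability $O(m^{-5})$. The $L^2$ norms of the integrands in (10) and (14) sum to $O(m^2)$, and $|f|+\|\nabla f\|_1=O(m^2)$. By Cauchy–Schwarz, this event contributes $O(m^{-1/2})$ to the error in (b).

Now suppose that all $|\zeta_i|\le\nu$.

- For $i\le t-3$, (11) gives $w(\hat t-i)^2\le1.1+h_i\le2y_i^2$. So $\hat y_i$ has the sign of $y_i$, and $|\hat y_i|\ge(1-\sqrt2/10)\sqrt{1.9}>1$. The factor $\phi(y_i)$ therefore equals the same constant near $z$ and near $\hat z$.
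- Near both points, $\phi(t-k)$ equals $1$ for $k\le t-3$ and equals $0$ for $k\ge t+2$.

Near both points, then, $f$ agrees with one and the same function. That function is a constant plus at most five products, each of at most six factors $\phi$. It depends only on $t$ and on those $y_i$ with $t-3<i<t+2$. Its gradient is bounded and Lipschitz, with absolute constants. Each relevant coordinate of $\hat z-z$ is at most $2\nu$ in absolute value.

It follows that $|f(\hat z)-f(z)|$, $\|\nabla f(\hat z)-\nabla f(z)\|_1$ and the sum in (14) are all $O(\nu)$. The total error is $O(\nu+m^{-1/2})$, which is at most $\iota$ for small $\nu$ and large $m$. ∎

The last lemma concerns a noisy version of the LeadingOnes problem, whose noiseless query complexity is linear in $m$ (Droste et al., 2006).

**Lemma E.3 (Noisy Prefix Search).** *Let $m\ge14$ and $0<\delta\le1/200$, and let $v$ be uniform on $\{\pm1\}^m$. A query consists of a string $A\in\{\pm1\}^m$ and a $4\delta$-Lipschitz function $\mu:\{0,\dots,m\}\to[\frac14,\frac34]$. Its answer is a fresh Bernoulli variable with mean $\mu(\ell(A,v))$. Suppose that an adaptive randomized algorithm makes $N$ queries and returns $\hat v$ with $\Pr(\ell(\hat v,v)\ge\lfloor m/2\rfloor)\ge0.9$. Then $\mathbb EN=\Omega(m/\delta^2)$.*

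*Proof.* We may assume $\mathbb EN<\infty$. Let $n_0=\lfloor1/(12800\delta^2)\rfloor\ge1$. When the algorithm stops, append $n_0$ queries with $A=\hat v$ and $\mu\equiv\frac12$.

Fix $0\le k<\lfloor m/2\rfloor$, and call a query *deep* if $\ell(A,v)\ge k$. Cut the transcript after the $n_0$-th deep query, if there is one. Let $Y_k\in[0,n_0]$ count the queries in the cut transcript with $\ell(A,v)>k$.

Let $\mathbb P$ be the joint law of $v$ and the cut transcript. Let $\mathbb P_k$ be the same law when the answers have mean $\mu(\ell(A,v)\wedge k)$ instead. Under $\mathbb P_k$, the answers and the cutting rule depend on $v$ only through $v_1,\dots,v_k$. The remaining signs are therefore uniform, conditionally on these signs and on the transcript. For each deep query, the overshoot $\ell(A,v)-k$ is at least $j$ with conditional probability at most $2^{-j}$. Hence $\mathbb E_kY_k\le n_0/2$, and each overshoot has conditional second moment at most $3$.

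Two Bernoulli laws with means $a,a'\in[\frac14,\frac34]$ have KL divergence at most $\frac{16}3(a-a')^2$. Only deep queries have different means under the two laws. Applying the chain rule to finite prefixes of the transcript and passing to the limit gives

$$\mathrm{KL}(\mathbb P_k\,\|\,\mathbb P)\le\tfrac{16}3\cdot16\delta^2\cdot3n_0\le0.02 .$$

By Pinsker's inequality, the total variation distance is at most $0.1$. So $\mathbb EY_k\le0.6\,n_0$ under the true law.

With probability at least $0.9$, the appended queries are all deep, and the cut transcript then contains exactly $n_0$ deep queries. The expected number of queries with $\ell(A,v)=k$ is therefore at least $0.9n_0-0.6n_0$. Summing over $k$ gives

$$\mathbb EN+n_0\ge0.3\,n_0\lfloor m/2\rfloor ,$$

which proves the claim. ∎
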